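\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\A}{\mathcal{A}}
\newcommand{\sym}{\mathsf{sym}}
\newcommand{\fork}{\mathsf{fork}}
\newcommand{\mw}{\mathsf{mw}}
\newcommand{\splt}{\mathsf{split}}
\newcommand{\Cat}{\mathsf{Cat}}

\title{Divide-and-Conquer inside an SCC: Determinizing B\"uchi Automata of Mixing Width $k$ with $(O(k))^n$ States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Determinizing a nondeterministic B\"uchi automaton (NBA) with $n$ states costs $2^{\Theta(n\log n)}$ states in the worst case. Constructions based on strongly connected components (SCCs) confine this cost to the individual SCCs, but they remain factorial even in the size of a deterministic SCC. We show that the size of an SCC can be replaced by a measure of how its runs move, which we call \emph{mixing width}. For a deterministic SCC, this is the largest number of states that input words can permute in all possible ways; for a nondeterministic SCC, it also accounts for branching.

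Every NBA with $n$ states and mixing width $k$ has an equivalent transition-based deterministic Rabin automaton with at most $(ck)^n$ states, for an absolute constant $c$. Over unbounded alphabets this is optimal up to $c$, for every $k$ and even for Emerson-Lei targets. For elevator automata, which include semi-deterministic automata, it follows that excluding any one finite group from the transition monoids of the deterministic SCCs lowers the cost to $2^{O(n)}$. In particular, $9^n$ states suffice for counter-free elevator automata, in place of $O(n!)$. No $2^{O(n)}$ bound holds for them with parity targets, and none holds for counter-free NBAs in general.
\end{abstract}

\section{Introduction}

Nondeterministic B\"uchi automata (NBAs) are the standard representation of $\omega$-regular properties. Reactive synthesis and many algorithms for probabilistic systems need the property as a deterministic automaton, and this translation costs more than it does on finite words. The subset construction gives $2^n$ states, whereas Safra's construction~\cite{Safra} and its refinements~\cite{Piterman,Schewe} give $2^{O(n\log n)}$. The worst case is well understood: Schewe's history trees are optimal for Rabin automata~\cite{CZ}, and $2^{\Omega(n\log n)}$ states are needed even with Muller acceptance~\cite{Yan}.

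Much less is known about which automata are expensive. Li, Turrini, Feng, Vardi and Zhang~\cite{LTFVZ} determinize the strongly connected components (SCCs) of an NBA separately. An SCC with $m$ states contributes a factor $3^m$ if it is inherently weak, $O(m!)$ if it is deterministic, and $O((m!)^2)$ otherwise. This gives $O(n!)$ states for \emph{elevator} automata~\cite{HLS}, which only have SCCs of the first two kinds and cover most automata met in practice~\cite{Kofola}. The factorial records the order in which the runs entered the SCC. The method pays for this order whenever an SCC is large, and it leaves open what feature of an SCC makes the order necessary.

In this paper we carry divide-and-conquer \emph{inside} an SCC. As in quicksort, we pick one run as a pivot, divide the other runs by their position relative to the pivot, and treat the parts independently. Relative position is defined by mutual reachability between tuples of states. The division can only be ineffective when input words can permute many runs arbitrarily. This leads to a parameter, the \emph{mixing width}, which never exceeds the size of the SCC and can be $1$ for arbitrarily large SCCs.

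\paragraph*{\bf Contributions.}
First, we translate every NBA with $n$ states and mixing width $k$ into a transition-based deterministic Rabin automaton with at most $(ck)^n$ states, where $c$ is an absolute constant (cf.\ Theorem~\ref{thm:main}). Up to a factor $2^{O(n)}$, this contains the bound for history trees and the bounds of~\cite{LTFVZ}. For bounded $k$ it is singly exponential, like the subset construction.

Second, we deduce that for elevator automata a superexponential cost can only come from large symmetric groups in the transition monoids of the SCCs. Excluding any one finite group gives $2^{O(n)}$ states, and counter-free elevator automata need at most $9^n$ (cf.\ Corollary~\ref{cor:elevator}). We know of no earlier bound below $O(n!)$, even for counter-free semi-deterministic automata.

Third, we prove that the results are sharp, over alphabets that grow with $n$. For every $k\le n$, some semi-deterministic automaton with $n+1$ states and mixing width $k$ needs $(k/4)^n$ states under every Emerson-Lei condition (cf.\ Theorem~\ref{thm:lower}). The singly exponential bound for counter-free automata needs both the Rabin target, as opposed to parity, and the restriction to elevator automata (cf.\ Theorem~\ref{thm:limits}).

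All bounds count states. We have not optimized $c$, which is very large, and the number of Rabin pairs may be exponential or larger (at most $1+2n$ times the number of states). The longer proofs are in Appendix~\ref{app}.

\section{Preliminaries}
\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$. An NBA over a finite alphabet $\Sigma$ is a tuple $\A=(Q,\iota,\delta,F)$ with initial state $\iota$, transitions $\delta\subseteq Q\times\Sigma\times Q$ and accepting transitions $F\subseteq\delta$. It accepts an infinite word if some run from $\iota$ over that word uses $F$ infinitely often. We write $\rho[i]$ for the state at position $i\ge0$ of a path $\rho$, and fix a total order $\preccurlyeq$ on $Q$.

In a \emph{deterministic Emerson-Lei automaton} (DELA), acceptance is an arbitrary property of the set of transitions used infinitely often. A \emph{deterministic Rabin automaton} (DRA) has pairs $(B,G)$ of sets of transitions; it accepts if, for some pair, the run uses $B$ finitely often and $G$ infinitely often. Parity automata are also transition-based.

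SCCs are maximal. For an SCC $C$, let $\delta_C$ be the restriction of $\delta$ to $C$, extended to sets and words. We use the classification of~\cite{LTFVZ}. The SCC $C$ is \emph{inherently weak} (an IWC) if all or none of its cycles use $F$. Otherwise it is a \emph{deterministic accepting} SCC (a DAC) if $|\delta_C(q,a)|\le1$ for all $q,a$, and a \emph{nondeterministic accepting} SCC (a NAC) if not.

An \emph{elevator} automaton has no NAC. Every \emph{semi-deterministic} automaton, that is, one that is deterministic after its first accepting transition, is an elevator automaton. The \emph{transition monoid} of a DAC $D$ consists of the partial maps on $D$ induced by words. An NBA is \emph{counter-free} if $q\in\delta(q,u^r)$ with $r\ge1$ implies $q\in\delta(q,u)$. Counter-free NBAs accept exactly the LTL-definable languages~\cite{DG}.

Our parameter has two ingredients. The first measures how runs can be permuted, and the second how they can branch.

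\begin{definition}
A \emph{bundle} of an SCC $C$ is a nonempty subset of some $\delta_C(q,u)$, with $q\in C$ and $u\in\Sigma^*$. A letter $a$ \emph{moves} a tuple $(X_1,\dots,X_k)$ of pairwise disjoint bundles to another such tuple $(X_1',\dots,X_k')$ if $X_i'\subseteq\delta_C(X_i,a)$ for all $i$. The \emph{symmetry degree} $\sym(C)$ is the largest $k$ such that some $k$-tuple can be moved, by sequences of letters, to each of its $k!$ rearrangements.
\end{definition}

\begin{definition}
A \emph{fan} onto $Y\subseteq C$ is a family $(\rho_q)_{q\in Y}$ of paths in $C$ over one nonempty word, where $\rho_q$ ends in $q$ and no two paths meet at a position $i\ge1$. Two distinct states $x,y\in Y$ form a \emph{fork of $Y$} if, in some fan onto $Y$, we have $\rho_x[0]=\rho_y[0]$, and $\rho_x[1],\rho_y[1]$ are $\preccurlyeq$-consecutive in $\{\rho_q[1]\mid\rho_q[0]=\rho_x[0]\}$. The \emph{fork degree} $\fork(C)$ is the largest number of forks of one set $Y$ that contain a common state.
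\end{definition}

\begin{definition}
The \emph{mixing width} of $C$ is $\mw(C)=\max\{\sym(C),\fork(C)\}$. The mixing width of $\A$ is the maximum over its DACs and NACs, or $1$ if there are none.
\end{definition}

Clearly $1\le\mw(C)\le|C|$. In a DAC, all bundles are singletons and there are no forks. So the mixing width of a DAC is the largest size of a set of states on which words induce all permutations. It equals $1$ if and only if no word swaps two states, which can be checked in polynomial time on the graph of pairs.

As a nondeterministic example, suppose that $C$ is \emph{non-crossing}: if $p\prec p'$, $q\in\delta_C(p,a)$ and $q'\in\delta_C(p',a)$, then $q\preccurlyeq q'$. The two states of a fork of $Y$ are then consecutive in $Y$, so $\fork(C)\le2$. Now take disjoint bundles $X,X'$ whose least state is in $X$. Every longest increasing sequence that alternates between them starts in $X$. If $(X,X')$ could be moved to $(X',X)$, taking predecessors would give an equally long one that starts in $X'$. Hence $\sym(C)=1$ and $\mw(C)\le2$, whatever the size of $C$.

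\section{Ranking Runs by Pivot Forests}
\label{sec:ranking}

The order of arrival is used in~\cite{LTFVZ} to give the runs distinct numbers that never increase. Any numbering with these two properties serves the same purpose. In this section we show that few numberings suffice. We work abstractly, since the result will be applied in three different ways.

A \emph{token system} is a finite family of finite sets $V$, called \emph{configurations}, together with a set of partial injections $\gamma\colon V\rightharpoonup V'$ between them, called \emph{moves}. The elements of $V$ are \emph{tokens}. A \emph{tuple} is a sequence of distinct tokens of one configuration, tagged with that configuration. A move that is defined on all entries of a tuple takes it to another tuple. The \emph{type} of a tuple is its class under mutual reachability. Types have two evident properties.
\begin{description}
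\item[(T1)] Tuples of equal type still have equal types after the same coordinates are deleted or permuted in both.
\item[(T2)] If a tuple survives an infinite sequence of moves, then its type is eventually constant.
\end{description}
The system has \emph{degree at most $k$}, where $k\ge1$, if no tuple longer than $k$ has the same type as all its rearrangements.

\begin{theorem}
\label{thm:ranking}
There is an absolute constant $c_0$ with the following property. In every token system of degree at most $k$, one can give each configuration $V$ a nonempty set $R(V)$ of injective maps $V\to\mathbb N$, called \emph{rankings}, such that
\begin{enumerate}
\item[(1)] for every $r\in R(V)$ and every move $\gamma\colon V\rightharpoonup V'$, some $r'\in R(V')$ satisfies $r'(\gamma(x))\le r(x)$ for all $x\in\mathrm{dom}\,\gamma$;
\item[(2)] $|R(V)|\le(c_0k)^{|V|}$, and $|R(V)|\le8^{|V|}$ if $k=1$.
\end{enumerate}
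\end{theorem}

\paragraph*{\bf Pivot forests.}
For a tuple $\bar a$ of $V$ and tokens $y,z\in V$ outside it, write $y\equiv_{\bar a}z$ if $\bar ay$ and $\bar az$ have the same type. By (T1), this equivalence depends only on the set $A$ of entries of $\bar a$, and it becomes finer as $A$ grows. We also write $\equiv_A$.

The procedure $\splt(\bar a,U)$ partitions $U$ into $\equiv_{\bar a}$-classes. In each class $H$ it chooses a \emph{pivot} $x$, makes $x$ a child of the last entry of $\bar a$ (a root if $\bar a$ is empty), and calls $\splt(\bar ax,H\setminus\{x\})$. A \emph{pivot forest} on $V$ is any outcome of this procedure on the empty tuple and $U=V$. The type of $\bar ax$ is the \emph{address} of $H$ and of $x$.

By (T1), $H$ consists of all tokens $y\in V$ outside $\bar a$ with $y\equiv_{\bar a}x$. Distinct tokens of a forest have distinct addresses. Indeed, if the paths from the roots to two distinct tokens had the same type, then their first differing entries would be two pivots of one class.

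For example, let the moves be the order-preserving partial injections between subsets of $[n]$. The type of a tuple is the relative order of its entries, and the degree is $1$. All $n!$ orders of arrival can occur, but the pivot forests on $[n]$ are just the binary search trees, of which there are at most $4^n$.

\paragraph*{\bf Updating a forest.}
When a pivot disappears, its replacement must be chosen fairly, or a token that lives forever might never settle. A breakpoint set~\cite{MH} for every class would take too much space, so we let nested classes share one. A \emph{marked forest} is a pivot forest in which every token holds a \emph{ticket}, which is either its own address or the ticket of its parent. This costs one bit per token. Every holder of a ticket $\tau$ lies in the class with address $\tau$.

Given a marked forest on $V$ and a move $\gamma\colon V\rightharpoonup V'$, we identify $x$ with $\gamma(x)$ and let it carry its ticket along. The other tokens of $V'$ have no ticket. We then run $\splt$ on $V'$. In a class $H$ with address $\tau$, the first applicable rule below determines the \emph{candidates}.
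\begin{description}
\item[(R1)] If $H$ has a parent pivot, and some tokens of $H$ hold the same ticket as this pivot, then they are the candidates.
\item[(R2)] If some tokens of $H$ hold $\tau$, then they are the candidates.
\item[(R3)] The class is \emph{refilled}: all its tokens receive $\tau$ as their new ticket, and all are candidates.
\end{description}
The pivot is the candidate that had address $\tau$ before the move, if there is one, and otherwise the first candidate in a fixed order. The result is a marked forest on $V'$. Along an infinite sequence of moves, a token is \emph{immortal} if it is in the domain of all later moves.

\begin{lemma}
\label{lem:forest}
(1) From any marked forest and along any infinite sequence of moves, every immortal token eventually has a constant address.
(2) If the degree is at most $k$, a configuration with $m$ tokens has at most $(4e^{156}(k+1))^m$ pivot forests, and at most $4^m$ if $k=1$.
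\end{lemma}

The difficulty in (2) is that we do not control the pivots, so the forest can be very unbalanced. The degree bound implies that a small subset of a long path already separates that path from everything below it. This locates the path cheaply, and a recursion on its two halves does the rest. The proof is in Appendix~\ref{app:forest}.

\begin{proof}[of Theorem~\ref{thm:ranking}]
Consider the finite graph whose vertices are the pairs $(M,x)$ of a marked forest and one of its tokens. For every move $\gamma$ defined on $x$, it has an edge from $(M,x)$ to $(M',\gamma(x))$, where $M'$ is the updated forest. Give the SCCs of this graph distinct numbers that do not increase along edges, and let $r_M(x)$ be the number of the SCC of $(M,x)$.

If $r_M(x)=r_M(y)$, some closed walk visits both $(M,x)$ and $(M,y)$. Repeating it yields an immortal token that has the addresses of both $x$ and $y$ infinitely often. Then $x=y$ by Lemma~\ref{lem:forest}(1), so $r_M$ is injective. Let $R(V)$ consist of the maps $r_M$ for the marked forests $M$ on $V$. Statement (1) holds by construction. Statement (2) follows from Lemma~\ref{lem:forest}(2), since a forest has at most $2^{|V|}$ markings. \qed
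\end{proof}

From now on we fix one $r'$ for each $r$ and $\gamma$, and call it the \emph{update} of $r$ along $\gamma$.

\section{Determinization Algorithms for the Three Kinds of SCCs}
\label{sec:scc}

We use the modular scheme of~\cite{LTFVZ}. A global subset construction supplies the set of states reached on the current prefix of the input word $w$. For the SCC under discussion, $S$ and $S'$ denote its reached states before and after a letter $a$. Each construction below stores a \emph{local state} over $S$ and contributes Rabin pairs.

\subsection{Successors inside IWCs}

We keep the breakpoint construction of~\cite{MH,LTFVZ}. Let $W$ be the union of the IWCs, and $W_A$ the union of those that contain an accepting transition. We store a set $O$ of reached states of $W_A$, initially empty. Its successor is $\delta(O,a)\cap W_A$ if $O\ne\emptyset$, and otherwise the set of all reached states of $W_A$. By~\cite[Lemma~1]{LTFVZ}, some accepting run over $w$ eventually stays in an IWC if and only if $O$ is empty finitely often. This is one Rabin pair.

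\subsection{Successors inside DACs}

For a DAC $D$, we take the subsets of $D$ as configurations. A move is a partial injection $\gamma$ such that, for some letter $a$, all $(q,a,\gamma(q))$ are transitions. This system has degree at most $\sym(D)$.

A local state is a ranking $r\in R(S)$, and the initial one is arbitrary. On a letter $a$, every state of $\delta_D(S,a)$ selects its predecessor in $S$ of least rank. Since $D$ is deterministic, mapping the selected predecessors to their successors is a move $\gamma\colon S\rightharpoonup S'$. The next local state is the update $r'$ of $r$ along $\gamma$.

This transition \emph{keeps} a rank $v$ if $r(q)=v=r'(\gamma(q))$ for some $q$. For each rank $v$ we use a pair $(B_v,G_v)$. The transition is in $B_v$ if it does not keep $v$. It is in $G_v$ if it keeps $v$ and $(q,a,\gamma(q))\in F$ for the state $q$ of rank $v$.

\begin{lemma}
\label{lem:dac}
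(1) Some accepting run over $w$ eventually stays in $D$ if and only if one of these pairs is satisfied.
(2) There are at most $(c_0\,\mw(D))^{|S|}$ local states over $S$, and at most $8^{|S|}$ if $\mw(D)=1$.
\end{lemma}

\begin{proof}
Along a run in $D$ the rank never increases, so it is eventually a constant $v$. From then on, injectivity shows that the run follows selected predecessors and that $v$ is kept. Conversely, if $v$ is eventually always kept, then the states of rank $v$ form the tail of a run. This gives (1), and (2) is Theorem~\ref{thm:ranking}(2). \qed
\end{proof}

\subsection{Successors inside NACs}

For a NAC $N$, we track nested sets of states as Safra does~\cite{Safra}, and we resolve conflicts by comparing lists of numbers as in~\cite{Redz,LTFVZ}. We make two changes. Every set grows from a single state, which lets us bound the number of possible sets by the fork degree. Also, the numbers come from Theorem~\ref{thm:ranking}.

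We use two token systems. In the \emph{outer} system, a configuration is a family of pairwise disjoint bundles of $N$. A move is a partial injection $\gamma$ such that, for some letter $a$, we have $\gamma(X)\subseteq\delta_N(X,a)$ on its whole domain. The degree is at most $\sym(N)$. The \emph{inner} system has the configurations $[m]$ for $m\le2|N|$, and the order-preserving partial injections as moves. Its degree is $1$.

A local state over $S$ consists of the following.
\begin{itemize}
\item An \emph{arrangement}: a partition of $S$ into bundles, called \emph{blocks}, with a linear order on each block.
\item For each block $X$, a family of nonempty intervals of $X$, called \emph{nodes}. It contains $X$, and any two nodes are nested or disjoint. There are fewer than $2|X|$ nodes. We number them in preorder: a node precedes its proper subsets and the nodes to its right.
\item An outer ranking $r$ of the blocks, and for each block $X$ an inner ranking $r_X$ of its nodes.
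\end{itemize}
The \emph{rank} of a node $Z\subseteq X$ is $(r(X),r_X(Z))$, and ranks are compared lexicographically. Distinct nodes have distinct ranks. The \emph{chain} of a state lists the nodes that contain it, outermost first. Initially there is at most one block, $\{\iota\}$, with arbitrary rankings. The successor on a letter $a$ is computed in four steps.
\begin{enumerate}
\item The \emph{key} of a transition $(q,a,q')\in\delta_N$ with $q\in S$ is the list of ranks along the chain of $q$, followed by $\top$ if the transition is accepting, and padded with $\infty$. Every rank is smaller than $\top$, and $\top<\infty$. Each $q'\in\delta_N(S,a)$ \emph{selects} its incoming transition with the lexicographically least key, with ties broken by $\preccurlyeq$.
\item The \emph{image} $Z'$ of a node $Z$ is the set of states whose selected predecessor is in $Z$. The new blocks are the nonempty images of blocks and the singletons $\{q'\}$ for $q'\in S'\setminus\delta_N(S,a)$. Within a block, states are ordered by their selected predecessors, and then by $\preccurlyeq$.
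\item The new nodes are the new blocks, the nonempty images of nodes, and a \emph{fresh} node $\{q'\}$ for every $q'$ whose selected transition is accepting. Equal sets are identified. An old node $Z$ \emph{survives} if $Z'\ne\emptyset$ and no larger node has the same image. A surviving node $Z$ \emph{flashes} if $Z'$ is fresh or is also the image of a smaller node.
\item The map $X\mapsto X'$ on the surviving blocks is a move of the outer system. The map $Z\mapsto Z'$ on the surviving nodes of one block is injective and respects preorder, so it is a move of the inner system. We update the rankings along these moves. A newly entered block receives a fixed inner ranking.
\end{enumerate}
Thus the rank of a surviving node does not increase. The transition \emph{keeps} a rank $v$ if some surviving node $Z$ and its image both have rank $v$. It is in $B_v$ if it does not keep $v$, and in $G_v$ if it keeps $v$ and this node $Z$ flashes.

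\begin{lemma}
\label{lem:nac}
(1) Some accepting run over $w$ eventually stays in $N$ if and only if one of these pairs is satisfied.
(2) At most $(c_1\,\mw(N))^{|S|}$ local states over $S$ are reachable, for an absolute constant $c_1$.
\end{lemma}

The idea for (2) is that each block costs a factor $O(\sym(N))$ in the outer ranking, while each further state of a block was split off at a fork and costs a factor $O(\fork(N))$. The proof is in Appendix~\ref{app:nac}.

\section{Determinization of NBAs to DRAs}

A macrostate consists of the set of reached states, the set $O$, and one local state for each DAC and NAC. The components are updated in parallel, and the Rabin pairs are those of all components. We retain only the reachable macrostates and the pairs of the ranks that occur in them.

\begin{theorem}
\label{thm:main}
There is an absolute constant $c$ such that, for every NBA $\A$ with $n$ states and mixing width $k$, the DRA just described (1) accepts the language of $\A$, and (2) has at most
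\[
3^{|W|}\prod_{C\text{ a DAC or NAC}}\bigl(c\cdot\mw(C)\bigr)^{|C|}\;\le\;(ck)^n
\]
states. If it has $M$ states, then it has at most $1+2nM$ Rabin pairs.
\end{theorem}

\begin{proof}
Every run eventually stays in one SCC, so (1) follows from Section~\ref{sec:scc}. Let $c_2=\max\{2,c_0,c_1\}$. By Lemmas~\ref{lem:dac} and~\ref{lem:nac}, the number of macrostates is at most
\[
\sum_{S\subseteq Q}2^{|S\cap W|}\prod_C(c_2\,\mw(C))^{|S\cap C|}=3^{|W|}\prod_C(1+c_2\,\mw(C))^{|C|}.
\]
We take $c=c_2+1$. A macrostate contains at most $2n$ ranks, which bounds the number of pairs. \qed
\end{proof}

Recall that a group \emph{divides} a monoid if it is a homomorphic image of a submonoid.

\begin{corollary}
\label{cor:elevator}
Let $\A$ be an elevator automaton with $n$ states.
(1) If a finite group $\Gamma$ divides the transition monoid of no DAC, then $\A$ has an equivalent DRA with at most $(c|\Gamma|)^n$ states.
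(2) If no word swaps two states of a DAC, and in particular if $\A$ is counter-free, then $\A$ has an equivalent DRA with at most $9^n$ states.
\end{corollary}

\begin{proof}
If a DAC has mixing width $k$, the maps that permute a suitable set of $k$ states form a submonoid with the symmetric group of degree $k$ as an image. That group contains $\Gamma$ when $k\ge|\Gamma|$. This proves (1). For (2), use the bound $8^{|S|}$ of Lemma~\ref{lem:dac} in the sum above. If $u$ swaps two states $p,q$ of a DAC, then $p\in\delta(p,u^2)$ but $p\notin\delta(p,u)$, so $\A$ is not counter-free. \qed
\end{proof}

The same bounds apply to synthesis. The Rabin player has positional winning strategies~\cite{Zielonka}. Hence a player who can enforce the language of $\A$ on a finite game graph can do so with at most $(ck)^n$ memory states.

\section{Lower Bounds}

For a permutation group $G$ on $[n]$, let $\A_G$ have the states $\iota,1,\dots,n$. On every letter, $\iota$ has transitions to all states. Each $g\in G$ is a letter, with the transitions $j\to g(j)$. For $i\in[n]$, the letter $\mathsf{kill}_i$ has a loop on every $j\ne i$, and the letter $\mathsf{acc}_i$ has a loop on every $j$. The only accepting transitions are the loops $(i,\mathsf{acc}_i,i)$. The automaton is semi-deterministic, and its DACs are the orbits of $G$.

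\begin{theorem}
\label{thm:lower}
Every DELA equivalent to $\A_G$ has at least $|G|$ states. In particular, for all $1\le k\le n$, some semi-deterministic automaton with $n+1$ states and mixing width $k$ has no equivalent DELA with fewer than $(k/4)^n$ states.
\end{theorem}

So Theorem~\ref{thm:main} is optimal up to the constant $c$. The next theorem delimits Corollary~\ref{cor:elevator}. Its first part is a known property of the Rabin condition~\cite{Loding,CCFL}. Its second part also shows that the fork degree cannot be dropped from the mixing width.

\begin{theorem}
\label{thm:limits}
(1) For every $n\ge1$, some counter-free semi-deterministic automaton with $n+1$ states has no equivalent deterministic parity automaton with fewer than $n!$ states.
(2) For every $m\ge2$, some counter-free NBA with $2m+1$ states, all of whose SCCs have symmetry degree $1$, has no equivalent DELA with fewer than $m^{m-1}$ states.
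\end{theorem}

Both theorems are proved in Appendix~\ref{app:lower}.

\section{Related Work}

The closest work is~\cite{LTFVZ}. We take from it the classification of SCCs, the product construction, the treatment of IWCs, and the rule that the lower number wins when runs merge. Deterministic parts of an NBA also receive special treatment in~\cite{EKRS,LP}. All three constructions store a total order on the runs or sets that they track, and their bounds depend on the sizes of the components. L\"oding and Pirogov~\cite{LP} heuristically choose, among several valid successors, one that has already been built. Theorem~\ref{thm:ranking} gives a worst-case guarantee for a similar freedom of choice. History trees~\cite{Schewe} already show that Rabin acceptance needs only part of the age order, namely the order between siblings. In a DAC with runs entering from outside, this can still be a total order.

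Other parameters have been used for determinization. Fisman and Lustig~\cite{FL} use the width of the skeleton tree, and Kuperberg and Majumdar~\cite{KM} the number of runs needed to resolve nondeterminism online. These count runs, whereas mixing width $1$ allows $|C|$ disjoint infinite runs in an SCC $C$. On finite words, Baburin and Cotterell~\cite{BC} bound the subset construction through the transition monoid. Recent work on elevator automata~\cite{Kofola,ELEA} concerns complementation into nondeterministic automata, which is singly exponential without any assumption on groups.

Several of our tools come from other areas. Pivot forests combine Cartesian trees~\cite{Vuillemin} with individualization and refinement from graph isomorphism~\cite{McKay}. Their count uses heavy paths~\cite{ST} and a double count in the style of the sampling lemma of G\"artner and Welzl~\cite{GW}. It is analogous to the exponential bound on the order of permutation groups without large alternating sections~\cite{BCP}, although our proof uses no group theory. Comparing two loops with the same infinitely visited set is the usual way to obtain lower bounds for Muller acceptance, as in~\cite{Yan}.

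\section{Conclusion and Future Work}

The worst-case number of states for determinizing NBAs of mixing width $k$ into Rabin automata is $(\Theta(k))^n$. For elevator automata, a superexponential cost requires unbounded symmetric groups. For general NBAs, branching is a second and independent source.

Three questions remain. Our hypotheses concern the automaton, and we do not know whether $2^{O(n)}$ states suffice for every elevator automaton whose \emph{language} is LTL-definable. We also do not know whether Theorem~\ref{thm:main} can be achieved with polynomially many Rabin pairs. Finally, the construction has not been implemented; DACs of mixing width $1$ are the natural place to start, since they are easy to detect and the constant is small.

\appendix

\section{Formal Proofs}
\label{app}

\subsection{Proof of Lemma~\ref{lem:forest}}
\label{app:forest}

\subsubsection*{Statement (1): correctness.}
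Let $x$ be immortal, and let roots have depth $1$. Call $j$ \emph{stable} if, from some time on, the path from a root to $x$ begins with fixed tokens $p_1,\dots,p_j$, whose addresses are constant and whose classes are not refilled. The number $0$ is stable, and depths are bounded. So it suffices to show that $j$ is stable whenever $j-1$ is stable and $x\notin\{p_1,\dots,p_{j-1}\}$.

We only consider sufficiently late times. Let $H$ be the current class of depth $j$ that contains $x$. By (T2), its address is eventually a constant $\tau$.

If $j>1$, the ticket $\theta$ of $p_{j-1}$ is constant, since no class containing $p_{j-1}$ is refilled. It is the address of one of $p_1,\dots,p_{j-1}$. Addresses identify classes, so $\theta$ is never issued again. Its set of holders can therefore only shrink, and it is eventually a fixed set of immortal tokens. By (T2), each of them is eventually always in $H$ or always outside $H$. If one of them stays in $H$, then (R1) applies to $H$ forever, with a fixed set of candidates.

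Otherwise, and also when $j=1$, rule (R1) eventually never applies to $H$. If $H$ is refilled after that time, then $x$ receives $\tau$. Whenever $x$ and the pivot of $H$ both hold $\tau$, rule (R1) applies in every deeper class containing $x$, so $x$ retains $\tau$. At the next move, (R2) then applies to $H$, and the same reasoning repeats. Thus $H$ is refilled at most once more. Afterwards $\tau$ is never issued, and its holders are eventually a fixed set of immortal tokens, all in $H$. So (R2) applies forever, with a fixed set of candidates.

In both cases $H$ is no longer refilled, and its previous pivot is always a candidate that had address $\tau$. Hence the pivot no longer changes, and $j$ is stable.

\subsubsection*{Statement (2): complexity.}
Fix a configuration $V$ with $m$ tokens, and put $K=k+1$.

\medskip\noindent\emph{Claim A. Let $Y\subseteq V$ and $z\in V\setminus Y$. At most $K$ tokens $y\in Y$ satisfy $y\equiv_{Y\setminus\{y\}}z$.}

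\smallskip
Let $T$ be the set of these tokens. For distinct $y,y'\in T$, both are equivalent to $z$ over $T\setminus\{y,y'\}$ by (T1), and hence to each other. So if a tuple lists all but one element of $T$, replacing any entry by the missing element preserves its type. Three such replacements exchange two entries. The tuple therefore has the same type as all its rearrangements, and $|T|-1\le k$.

\medskip\noindent\emph{Claim B. Let $P\subseteq V$ and $z\in V\setminus P$. There is $A\subseteq P$ with $|A|\le2\sqrt{K|P|}$ such that $y\not\equiv_Az$ for all $y\in P\setminus A$.}

\smallskip
Let $p=|P|$. If $p\le K$, take $A=P$. Otherwise let $s=\lfloor\sqrt{Kp}\rfloor<p$. Count the pairs $(B,y)$ with $B\subseteq P$, $|B|=s$, $y\in P\setminus B$ and $y\equiv_Bz$. By Claim A applied to $B\cup\{y\}$, their number is at most
\[
K\binom p{s+1}\le\frac{Kp}{s+1}\binom ps\le\sqrt{Kp}\,\binom ps .
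\]
So some $B$ has at most $\sqrt{Kp}$ such tokens $y$. Adding them to $B$ gives $A$, since $\equiv_A$ refines $\equiv_B$.

\medskip\noindent\emph{Encoding a forest.}
Order sibling classes, and likewise the root classes, by a fixed order on addresses. Erasing the tokens then leaves an ordered forest, the \emph{shape}. There are at most $4^m$ shapes, and we fix one. At each inner vertex, call the first child with a largest subtree \emph{heavy}, and the other children \emph{light}. The heavy edges partition the shape into \emph{heavy paths}, each ending in a leaf.

We recover the tokens from a sequence of hints, treating the heavy paths from the top down. Consider a heavy path with tokens $x_1,\dots,x_p=z$ and classes $H_1\supset\dots\supset H_p$, and put $H_{p+1}=\emptyset$. The ancestors of $x_1$ are already known, and hence so is $H_1$. Once $z$ and $x_1,\dots,x_h$ are known, with $h<p$, we also know $H_{h+1}$: it is the class below $x_h$ that contains $z$.

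The \emph{body} of a segment $[i,j]$ of the path is $H_i\setminus H_{j+1}$. Its size is the \emph{weight} $L$ of the segment, which the shape determines. We process $[i,j]$ when we know $x_1,\dots,x_{i-1}$ and a set $U$ with
\[
\{x_i,\dots,x_j\}\subseteq U\subseteq H_i\setminus H_{j+1}.
\]
We begin with $[1,p]$ and $U=H_1$. If $L\le K$, the hints name $x_i,\dots,x_j$ in $U$, with at most $K$ options each. If $L>K$, we call the segment \emph{large}. Using the shape, choose $h\in[i,j]$ such that $[i,h-1]$ and $[h+1,j]$ both have weight at most $L/2$. Then proceed as follows, skipping empty segments.
\begin{enumerate}
\item If the segment is the whole path, name $z\in U$.
\item Name, as a subset of $U$, a set $A$ given by Claim B for $\{x_i,\dots,x_{h-1}\}$ and $z$. The set $U_1=A\cup\{y\in U\setminus A\mid y\not\equiv_Az\}$ contains $x_i,\dots,x_{h-1}$. It avoids $H_h$, because all tokens of $H_h$ are equivalent to $z$ over $\{x_1,\dots,x_{h-1}\}\supseteq A$. Process $[i,h-1]$ with $U_1$.
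\item Name $x_h\in U$, and process $[h+1,j]$ with $U\cap H_{h+1}$.
\end{enumerate}

\noindent\emph{Counting the hints.}
For a large segment let $t=L/K>1$. The set $A$ has at most $2K\sqrt t$ elements. With $\lambda=t^{-1/2}$, the number of options for $A$ is at most
\[
\lambda^{-2K\sqrt t}(1+\lambda)^L\le\exp\bigl(K\sqrt t\,(1+\ln t)\bigr).
\]
Naming $z$ and $x_h$ gives at most $L^2=K\cdot Kt^2$ options. We allot a factor $K$ to every token, including $x_h$. What remains for the segment is at most
\[
Kt^2\exp\bigl(K\sqrt t\,(1+\ln t)\bigr)\le\exp\bigl(K\sqrt t\,(2+3\ln t)\bigr)\le\exp\bigl(12L\,(K/L)^{1/4}\bigr),
\]
where the last step uses $\ln t\le4(t^{1/4}-1)$. We charge $12(K/L)^{1/4}$ of this exponent to each of the $L$ vertices in the body.

Fix a vertex. The processed segments whose bodies contain it have nested bodies, with weights $L_1\ge L_2\ge\cdots$. We claim that $L_{s+2}\le L_s/2$. A step within one heavy path at least halves the weight. If two consecutive steps both change the heavy path, then the middle segment is a whole path, and the next body is one of its light subtrees, which is at most half as large. So the total charge on the vertex is at most
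\[
12\sum_{s:\,L_s>K}(K/L_s)^{1/4}\le\frac{24}{1-2^{-1/4}}<156 .
\]
Hence there are at most $4^mK^me^{156m}$ pivot forests.

\medskip\noindent\emph{The case $k=1$.}
Here $(x,y)$ and $(y,x)$ always have different types. Fix an order on types, and draw an edge $x\to y$ if $(x,y)$ has the smaller one. This makes $V$ a tournament. By (T1), every class below a pivot $x$ consists only of out-neighbours or only of in-neighbours of $x$.

We show by induction on $|U|$ that $\splt(\bar a,U)$ has at most $\Cat(|U|)\le4^{|U|}$ outcomes, where $\Cat$ denotes the Catalan numbers. Since $\Cat(i)\Cat(j)\le\Cat(i+j)$, it suffices to treat a single class $H$, say of size $h$. Let $d_x$ be the out-degree of $x$ in $H$, and let $g(d)=\Cat(d)\Cat(h-1-d)$. By induction, there are at most $\sum_{x\in H}g(d_x)$ outcomes.

The ratio $\Cat(d+1)/\Cat(d)=(4d+2)/(d+2)$ increases with $d$, so $g$ is log-convex and hence convex. Any $j$ of the out-degrees sum to at least $\binom j2$, with equality for $j=h$. Thus $(0,1,\dots,h-1)$ majorizes $(d_x)_{x\in H}$, and Karamata's inequality gives $\sum_xg(d_x)\le\sum_{d<h}g(d)=\Cat(h)$. \qed

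\subsection{Proof of Lemma~\ref{lem:nac}}
\label{app:nac}

The selected transitions form a forest whose vertices at level $\ell$ are the states of $N$ reached after $\ell$ letters. We call it the \emph{selection forest}. The blocks at a level are the nonempty sets of descendants of its roots.

\subsubsection*{Statement (1): correctness.}
By induction on the level, every node is the set of current descendants of some vertex that is a root or is entered by an accepting transition. Call the deepest such vertex the \emph{anchor} of the node. If $Z$ survives, the anchor of $Z'$ is the anchor of $Z$ or a descendant of it. If $Z$ flashes, it is a proper descendant, because the fresh vertex, or the anchor of a smaller node, also qualifies for $Z'$.

Suppose that $(B_v,G_v)$ is satisfied. Then the anchors of the nodes of rank $v$ eventually move down one branch, and they move infinitely often. This branch uses $F$ infinitely often and starts in a reached state. So it is the tail of an accepting run.

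Conversely, let $\rho$ be an accepting run that eventually stays in $N$. Call $j$ \emph{settled} if, at all late levels $\ell$ and for all $1\le i\le j$, the $i$-th node in the chain of $\rho[\ell]$ exists, survives with unchanged rank, and has as its image the $i$-th node of $\rho[\ell+1]$. The number $0$ is settled, and chains have at most $|N|$ nodes. Let $j$ be the largest settled number. If $j\ge1$ and the $j$-th node flashes infinitely often, then its pair is satisfied. Assume otherwise, and consider only levels that are late and follow the last flash.

The selected predecessor $p$ of $\rho[\ell+1]$ has the same first $j$ nodes as $\rho[\ell]$. Suppose that entry $j+1$ of the key of the transition of $\rho$ is not $\infty$. Entry $j+1$ of the selected key is no larger, so it stands either for a node $Y\ni p$ or for the fresh node $\{\rho[\ell+1]\}$. The chain of $\rho[\ell+1]$ consists of the images of the chain of $p$ and possibly this fresh node, with repetitions removed. The $j$-th node, if $j\ge1$, does not flash. Hence $Y'$, or the fresh node, is the $(j+1)$-th node of $\rho[\ell+1]$, and in the first case $Y$ survives.

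The supposition holds when $\rho$ takes an accepting transition, and it holds whenever $\rho[\ell]$ has a $(j+1)$-th node. So from some level on, $\rho[\ell]$ has a $(j+1)$-th node $Z_\ell$, and
\[
\mathrm{rank}(Z_{\ell+1})\le\mathrm{rank}(Y)\le\mathrm{rank}(Z_\ell).
\]
These ranks are eventually constant, and then $Y=Z_\ell$ by injectivity. Thus $j+1$ is settled, a contradiction.

\subsubsection*{Statement (2): complexity.}
Let $s=|S|$ and $d=\max\{1,\fork(N)\}$. Fix a reachable arrangement of $S$ with $m$ blocks. Call two states of $Y\subseteq S$ \emph{neighbours in $Y$} if they lie in one block and no state of $Y$ lies between them in the order of that block.

\medskip\noindent\emph{Claim C. If $Y\subseteq S$ is nonempty and no block contains exactly one state of $Y$, then some fork of $Y$ consists of neighbours in $Y$.}

\smallskip
Follow the states of $Y$ backwards in the selection forest, to the latest level at which two of the paths meet. All paths reach this level, since each shares its root with another one. From this level on, they form a fan onto $Y$. Among the paths with some common start, take two whose next states are $\preccurlyeq$-consecutive. Their end states form a fork of $Y$. The children of one vertex form an interval ordered by $\preccurlyeq$, and later steps preserve the order of distinct paths in a block. So the two end states are neighbours in $Y$.

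\medskip
We encode the arrangement as follows. First give the set of singleton blocks, and let $Y$ consist of the other states. We maintain a set of \emph{discarded} forks, initially empty. While $Y\ne\emptyset$, take the first fork $\{x,y\}$ of $Y$, in a fixed order, that is not discarded. Ask whether $x$ and $y$ are neighbours in $Y$.
\begin{itemize}
\item If they are not, discard the fork.
\item If they are, give two more bits: which of them comes first, say $x$, and whether they are the only states of $Y$ in their block. Restore all discarded forks that contain $x$. Delete $y$ from $Y$, and also delete $x$ if they were the only two.
\end{itemize}
A deletion can only create a new pair of neighbours that contains $x$. So discarded forks never consist of neighbours, and by Claim C there is always a fork to ask about. There are exactly $s-m$ positive answers. The answers determine the arrangement, since we can undo the deletions by inserting each $y$ directly after its $x$.

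A fork of $Y$ is also a fork of every subset that contains it. So it remains a fork until one of its states is deleted, and a state lies in at most $d$ forks when it is deleted. Hence at most $ds$ different forks ever occur. There are at most $ds$ restorations, and so at most $2ds$ questions. The number of reachable arrangements with $m$ blocks is therefore at most
\[
2^s\,4^{s-m}\binom{2ds}{s-m}\le8^s\,(2d)^{s-m}\frac{s^{s-m}}{(s-m)!}\le(16e)^s\,d^{s-m}.
\]

The nodes of a block of size $b$ are described by a word with $b$ dots and fewer than $2b$ pairs of brackets, which gives at most $4^{5b}$ options. By Theorem~\ref{thm:ranking}, the block has at most $8^{2b}$ inner rankings, and there are at most $(c_0\,\sym(N))^m$ outer rankings. The number of reachable local states is thus at most
\[
\sum_{m=0}^s(16e\cdot4^5\cdot8^2)^s\,d^{s-m}\,(c_0\,\sym(N))^m\le(c_1\,\mw(N))^s
\]
for an absolute constant $c_1$. \qed

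\subsection{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:limits}}
\label{app:lower}

In the automata below, $\iota$ has nonaccepting transitions to all states on every letter. Their languages are nonempty and do not depend on finite prefixes. So in an equivalent DELA, every reachable state $s$ accepts the same language and has a successor $s\cdot u$ on every word $u$.

\medskip\noindent\emph{Claim D. Let $M_1\supseteq\dots\supseteq M_t$ be submonoids of $\Sigma^*$. There is a reachable state $s$ such that, for all $i$ and $u\in M_i$, some $v\in M_i$ satisfies $s\cdot uv=s$.}

\smallskip
Let $E_0$ be the set of reachable states. For $i=1,\dots,t$, choose a minimal nonempty $E_i\subseteq E_{i-1}$ that is closed under $M_i$. Take $s\in E_t$. For $u\in M_i$, the set $s\cdot uM_i\subseteq E_i$ is closed under $M_i$. So it equals $E_i$ and contains $s$.

\subsubsection*{Theorem~\ref{thm:lower}.}
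For $1\le i\le n+1$, let $M_i$ consist of the words that lead each state $j\le\min\{i,n\}$ of $\A_G$ back to itself, without using $F$ if $j<i$. Take $s$ from Claim D. We show that the states $s\cdot g$, for $g\in G$, are distinct.

Suppose that $s\cdot g=s\cdot h$ with $g\ne h$. The two-letter word $hh^{-1}$ is in $M_{n+1}$, so $s\cdot hh^{-1}v=s$ for some $v\in M_{n+1}$. Then $u=gh^{-1}v$ is a loop at $s$. It acts on $[n]$ as a permutation $\pi\ne\mathrm{id}$ without using $F$. Let $o$ be the order of $\pi$, and $i$ the least point it moves. Extend the word $\mathsf{acc}_i\,\mathsf{kill}_{i+1}\cdots\mathsf{kill}_n\in M_i$ to a loop $y\in M_i$ at $s$.

The word $(u^oy)^\omega$ is accepted, by the path from state $i$. The word $(uy)^\omega$ is rejected. Indeed, over $uy$, a path from $j<i$ returns to $j$ without using $F$. The path from $i$ dies because $\pi(i)>i$, and a path from $j>i$ dies or arrives at $i$. From $s$, the DELA uses the same transitions infinitely often on both words, a contradiction.

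Now write $n=ak+b$ with $0\le b<k$. Let $G$ be the product of the symmetric groups on $a$ sets of size $k$ and one set of size $b$. Then $\A_G$ has mixing width $k$, and
\[
|G|=(k!)^a\,b!\ge(k/e)^n(b/k)^b\ge(k/e)^ne^{-k/e}\ge(k/4)^n .
\]

\subsubsection*{Theorem~\ref{thm:limits}(1).}
Take $\A_G$ for the trivial group and omit the identity letter. This automaton is counter-free. It accepts if, for some $i$, the letter $\mathsf{acc}_i$ occurs infinitely often and $\mathsf{kill}_i$ does not. A deterministic parity automaton for such a Muller language has at least as many states as its Zielonka tree has leaves~\cite{CCFL}.

The full alphabet is rejecting, and its maximal accepting subsets arise by removing one letter $\mathsf{kill}_i$. For $n>1$, each of these has one maximal rejecting subset, obtained by also removing $\mathsf{acc}_i$, and this is the instance for $n-1$. So the tree has $n!$ leaves.

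\subsubsection*{Theorem~\ref{thm:limits}(2).}
The states are $\iota$ and $N=\{b_1,\dots,b_m,c_1,\dots,c_m\}$. There are two kinds of letters.
\begin{itemize}
\item A function $f\colon[m]\to[m]$ has the transitions $b_i\to b_i$ and $b_{f(j)}\to c_j$, for all $i,j$.
\item A pair $(j,i)\in[m]^2$ has the transitions $b_h\to b_h$ for $h<i$, and the transition $c_j\to b_i$.
\end{itemize}
The accepting transitions are those of the form $c_j\to b_i$. The set $N$ is an SCC, and each of its states has at most one predecessor in $N$ on each letter.

Suppose that a letter moves a tuple of at least two disjoint bundles. Then the source tuple contains a $b$-state. If the target tuple contains $b$-states, then the one with the least index is its own predecessor. This is clear for a letter $f$. For a letter $(j,i)$, one of the at least two target states is some $b_h$ with $h<i$. So along a sequence of moves from a tuple to one of its rearrangements, the least $b$-state stays the same and stays in the same coordinate. Hence $\sym(N)=1$.

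If $q\in\delta_N(q,u^r)$ but $q\notin\delta_N(q,u)$, then, since predecessors are unique, $u$ cyclically permutes at least two states along disjoint paths. We have just excluded this. So the automaton is counter-free.

Call a word $f\,(j,i)$ a \emph{round of level $i$}, and call it \emph{honest} if $f(j)=i$. Let $M_i$ be generated by the honest rounds of level at least $i$, and take $s$ from Claim D. We show that the $m^{m-1}$ states $s\cdot f$ with $f(m)=m$ are distinct.

Suppose that two such functions satisfy $s\cdot f=s\cdot g$ and $f(j)<g(j)=i$. Choose $v\in M_i$ such that $u_g=g\,(j,i)\,v$ is a loop at $s$. Then $u_f=f\,(j,i)\,v$ is also a loop at $s$. Extend $f\,(m,m)$ to a loop $y\in M_m$ at $s$. Every transition of the loop $u_f$ occurs in $y$ or in $u_g$. So the DELA treats $(u_gy)^\omega$ and $(u_gyu_f)^\omega$ alike from $s$.

The first word is accepted: a run can wait at $b_i$ during the rounds of level above $i$, and return to $b_i$ through an accepting transition in each round of level $i$. In the second word, all rounds have level at least $i$. Thus a run that has taken an accepting transition never again visits a state $b_h$ with $h<i$. But every path in $N$ over $f\,(j,i)$ starts in such a state, because $f(j)<i$. So the second word is rejected, a contradiction. \qed

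\end{document}
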